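# Bounding the Forecast-Revision Scale under Linear Forecasts: Attainable Spectra, Sharp Constants, and One Lost Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The forecast-revision scale $\mathcal I_t$ of Foo and Chang is the conditional root-mean-square change in the forecast of $X_{t+1}$ when $X_t$ arrives. We ask how large it can be for a standardized stationary series in $\mathbb R^d$ with linear conditional mean. This class includes Gaussian processes and vector autoregressions with GARCH errors. For $d=1$, a theorem of Brown on zero-free analytic functions gives the sharp bound $\mathbb E\mathcal I_t^2\le 2/e$.

We determine all attainable covariance matrices of the revision, up to an error that vanishes uniformly as $d\to\infty$. They are described by one inequality: a tridiagonal matrix built from their eigenvalues must have norm at least one. In every dimension, some linear combination of the series owes at most $3/4$ of its variance to the revision, and $3/4$ cannot be lowered. The supremum of the determinant tends to $1/4$. The supremum of $\mathbb E\mathcal I_t^2$ is exactly $d-1$ for $d\ge10^6$, although it is larger for $d\le3$. Hidden Markov models obey none of these limits.

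## 1 Introduction

Can tomorrow's value consist almost entirely of today's news? Foo and Chang [1] measure this news by the scale $\mathcal I_t$ and compare estimators of it. They observe that its ratio to the standard deviation of the series is free of units, and they propose the covariance of the vector revision as a subject for later work. We ask which values these objects can take.

The series $X_{t+1}=\varepsilon_t$ looks like a trivial answer, but it is white noise and its revision is zero. An observer can use $\varepsilon_t$ only if it can be recovered from the series by time $t$. For linear forecasts, this forces the determinant of a transfer function to have no zeros in the unit disc. The constraint is not convex, and it does not split over coordinates, because one coordinate can reveal the shocks of another.

We make three contributions. First, we describe the attainable revision covariances in high dimension (Theorem 3.1) and deduce several sharp constants (Corollary 3.1). Second, we find the exact supremum of $\mathbb E\mathcal I_t^2$ in every sufficiently large dimension (Theorem 3.2). Third, we give the sharp dimension-free bound on the least-revised direction at every forecast horizon (Proposition 3.1), and show that a latent state removes the one-step limits (Proposition 3.2).

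### 1.1 Related work and positioning

The revision covariance is one term of the forecast-error variance decomposition [2]. Bounding it is a matrix version of a coefficient problem of Hummel, Scheinberg and Zalcman [3]. For $H^2$, they conjectured that a zero-free function $\sum\psi_kz^k$ with $\sum|\psi_k|^2\le1$ has $|\psi_h|^2\le2/e$ for every $h\ge1$. Brown [4] proved this for $h=1$, and his theorem is the closest earlier result.

Krushkal [5] has announced proofs for higher coefficients. The version for bounded functions, Krzyż's conjecture, is proved in a recent preprint of Zhang [6]. Ren and Zhao [7] solve the second-coefficient problem for bounded quaternionic functions, which form a special class of $2\times2$ matrix functions. We know of no sharp result for matrices of general size. None of our proofs uses [5–7].

Several tools are classical. The parametrization $a_j=q_{j-1}(1-q_j)$ is that of Wall's chain sequences [8], and its interpretation through dependent events is familiar from Shearer's form of the local lemma [9]. Our determinant homotopy is the matrix Rouché argument [10]. The cyclic perturbation in Appendix A exploits the well-known instability of Jordan blocks [11]. Step 3 of Appendix B adapts the usual inertia argument for the Stein equation.

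Section 2 defines the objects, Section 3 states the results, and Sections 4 and 5 discuss them. The longer proofs are in Appendices A–C.

## 2 The Revision Spectrum

Let $(X_t)_{t\in\mathbb Z}$ be weakly stationary in $\mathbb R^d$ and standardized, so that $\mathbb EX_t=0$ and $\mathbb EX_tX_t^\top=I$. With $\mathcal F_t=\sigma(X_s:s\le t)$, the revision and its scale are
$$
D_t=\mathbb E[X_{t+1}\mid\mathcal F_t]-\mathbb E[X_{t+1}\mid\mathcal F_{t-1}],
\qquad
\mathcal I_t^2=\mathbb E[\|D_t\|^2\mid\mathcal F_{t-1}].
$$
Let $\mathcal L_d$ be the class of such processes for which $\mathbb E[X_{t+1}\mid\mathcal F_t]$ equals the best linear predictor at every $t$. Conditional variances are unrestricted.

**Definition 2.1 (Shares and deficits).** The eigenvalues $\rho_1\le\dots\le\rho_d$ of $R=\mathbb ED_tD_t^\top$ are the *revision shares*, and $a_j=1-\rho_j$ are the *deficits*. Write $\mathcal S_d$ for the closure of the set of deficit vectors of processes in $\mathcal L_d$, with coordinates listed in any order.

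Since $D_t$ is an orthogonal projection of $X_{t+1}$, the shares lie in $[0,1]$. Their sum is $\mathbb E\mathcal I_t^2$. For a unit vector $u$, the number $u^\top Ru$ is the fraction of the variance of $u^\top X_{t+1}$ that is revealed at time $t$.

**Example 2.1 (One series).** Brown's extremal function is
$$
f(z)=2^{-1/2}(1+z)\exp\frac{z-1}{2(z+1)}.
$$
The standardized Gaussian moving average with transfer function $f(rz)$ has share tending to $2/e$ as $r\uparrow1$. Taking $d$ independent copies gives $\mathbb E\mathcal I_t^2\to2d/e$.

**Example 2.2 (A delay line).** Let $\varepsilon_t$ be i.i.d. $N(0,I_d)$, let $\delta>0$, and put
$$
X_{t,j}=\frac{\varepsilon_{t-1,j}+\delta\varepsilon_{t,j+1}}{\sqrt{1+\delta^2}}\quad(j<d),
\qquad X_{t,d}=\varepsilon_{t,1}.
$$
The coordinates of $\varepsilon_t$ can be recovered successively from present and past observations. Hence $\mathbb E\mathcal I_t^2=(d-1)/(1+\delta^2)$. Giving up one coordinate brings every other share close to one.

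The next quantity measures the ways in which this loss can be spread over several directions.

**Definition 2.2 (Path norm).** For $s\in\mathbb R^n$, let $J(s)$ be the symmetric tridiagonal matrix of order $n+1$ with zero diagonal and off-diagonal entries $s_1,\dots,s_n$. Set
$$
p(s)=\max_\pi\|J(s_{\pi(1)},\dots,s_{\pi(n)})\|,
\qquad
\Lambda(a)=p(\sqrt{a_1},\dots,\sqrt{a_n}),
$$
where $\pi$ runs over permutations and $\|\cdot\|$ is the operator norm.

**Structural properties.** We use four facts.

*(P1)* The function $p$ is a norm, invariant under permutations and sign changes. On nonnegative vectors it is therefore monotone under weak majorization [12, Ch. IV], and in particular coordinatewise. Deleting coordinates does not increase it.

*(P2)* We have $p(s)\le2\max_j|s_j|$.

*(P3)* In $\mathbb R^n$, $p(1,\dots,1)=2\cos\{\pi/(n+2)\}$.

*(P4)* If $b_1,\dots,b_d>0$ and $\Lambda(b)=1$, then after reordering
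$$
b_j=q_{j-1}(1-q_j),\qquad q_0=1,\quad q_d=0,\quad 0<q_j<1\ \ (0<j<d).
$$
To see (P4), take a maximizing order and a positive Perron vector $(x_0,\dots,x_d)$ of $J(\sqrt b)$. Put $q_j=\sqrt{b_{j+1}}\,x_{j+1}/x_j$ for $j<d$. The eigenvalue equation gives $q_0=1$ and $1-q_j=\sqrt{b_j}\,x_{j-1}/x_j$ for $j\ge1$.

## 3 Linear Forecasts and Their Limits

### 3.1 Reduction to a zero-free determinant

The Wold decomposition of $X\in\mathcal L_d$ is
$$
X_t=\sum_{k\ge0}\Psi_k\varepsilon_{t-k}+V_t.
$$
Here $V_t$ belongs to the remote past, and the standardized innovations $\varepsilon_t$ have dimension at most $d$. They are martingale differences because the forecasts are linear. Thus
$$
D_t=\Psi_1\varepsilon_t,\qquad R=\Psi_1\Psi_1^\top,\qquad \sum_k\Psi_k\Psi_k^\top\preceq I.
$$

**Lemma 3.1 (Reduction).** Suppose $a_1<1$. There is a $d\times d$ analytic function $K(z)=\sum_kK_kz^k$ such that
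$$
\det\{zI-K(z)\}\ne0\qquad(|z|<1),
\tag{1}
$$
and the operator $\mathcal K(y_0,y_1,\dots)=\sum_kK_ky_k$ from $\ell^2(\mathbb C^d)$ to $\mathbb C^d$ has singular values $s_j(\mathcal K)\le\sqrt{a_j}$. In particular,
$$
\|K(z)\|^2\le\frac{a_1}{1-|z|^2},
\qquad
\sum_k\|K_k\|_{\rm HS}^2\le\sum_ja_j.
\tag{2}
$$

*Proof.* Since $R$ is nonsingular, $\Psi_1$ is square and invertible. Put $\Psi(z)=\sum_k\Psi_kz^k$. The innovations lie in the closed linear span of present and past observations, so the rows of $z^k\Psi(z)$, $k\ge0$, span a dense subspace of row-vector $H^2$. If $\Psi(z_0)v=0$ with $|z_0|<1$, the continuous functional $f\mapsto f(z_0)v$ vanishes on that subspace, and so $v=0$.

Hence $K(z)=zI-\Psi_1^\top\Psi(z)$ satisfies (1). Moreover,
$$
\mathcal K\mathcal K^*
=I-2\Psi_1^\top\Psi_1+\Psi_1^\top\Big(\sum_k\Psi_k\Psi_k^\top\Big)\Psi_1
\preceq I-\Psi_1^\top\Psi_1,
$$
and the last matrix has eigenvalues $a_j$. The bounds (2) follow, using $K(z)v=\mathcal K(v,zv,z^2v,\dots)$. ∎

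Our upper bounds use only this reduction. They therefore hold for every complex $d\times d$ analytic function $\Psi$ with zero-free determinant and $\sum_k\Psi_k\Psi_k^*\preceq I$.

### 3.2 The attainable spectra

**Theorem 3.1 (Characterization).** There are numbers $\eta_d\to0$ such that, for every $d$,
$$
\{a\in[0,1]^d:\Lambda(a)\ge1\}
\ \subseteq\ \mathcal S_d\ \subseteq\
\{a\in[0,1]^d:\Lambda(a)\ge1-\eta_d\}.
$$
Gaussian moving averages of finite order suffice for the first inclusion.

The error is uniform over $\mathcal L_d$. No mixing, smoothness or finite-order assumption is made.

*Proof outline.* For the first inclusion, (P4) yields a polynomial transfer function with the required shares and identically zero determinant. An arbitrarily small perturbation makes the determinant a nonzero constant (Appendix A).

For the second, suppose $\Lambda(a)\le c<1$ as $d\to\infty$. Then $zI-K(z)$ becomes nearly singular on the whole circle $|z|^2=1/2$. Its approximate null vectors produce a limiting operator with positive Fredholm index. The index forces the square roots of the deficits to weakly majorize those of a chain sequence whose parameters cross $1/2$, up to an arbitrarily small error. Long sequences of this kind have path norm at least $1-o(1)$ (Appendix B).

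**Corollary 3.1 (Sharp constants).**

(i) Every process in $\mathcal L_d$ has $\rho_1\le3/4$, and
$$
\sup_{\mathcal L_d}\rho_1\ge1-\frac1{4\cos^2\{\pi/(d+2)\}}\longrightarrow\frac34.
$$

(ii) Fix $k\ge1$. Along any sequence of processes in $\mathcal L_d$ with $d\to\infty$ and $\rho_{k+1}\to1$,
$$
\limsup\rho_1\le1-\frac1{4\cos^2\{\pi/(k+2)\}},
$$
and some sequence attains equality.

(iii) As $d\to\infty$, $\sup_{\mathcal L_d}\det R\to1/4$.

For $d\ge12$, the lower bound in (i) exceeds $2/e$. Every linear combination of the series can then have a larger share than any single series forecast linearly from its own past. The constants in (ii) begin $0,\ 1/2,\ (\sqrt5-1)/2,\ 2/3$.

*Proof.* The lower bounds in (i) and (ii) follow from Theorem 3.1 and (P3), using $d$ or $k$ equal nonzero deficits. The upper bound in (i) is Proposition 3.1 below. For the upper bound in (ii), combine Theorem 3.1 with
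$$
\Lambda(a)\le2\sqrt{a_1}\cos\{\pi/(k+2)\}+2\sqrt{a_{k+1}}.
$$

For (iii), the vector $(1/2,1/2,0,\dots,0)$ gives the lower bound. For the upper bound, we bound $\prod(1-a_j)$ when $\Lambda(a)\ge1-\eta_d$. By continuity, assume all $a_j>0$, and apply (P4) to $b=a/\Lambda(a)^2$.

Let $\xi_0,\dots,\xi_d$ be independent Bernoulli variables with means $q_j$. The events $\{\xi_{j-1}=1,\xi_j=0\}$ have probabilities $b_j$, and at least one occurs almost surely. Events whose indices have the same parity are independent. Therefore
$$
\prod_{j\text{ even}}(1-b_j)+\prod_{j\text{ odd}}(1-b_j)\le1,
$$
which gives $\prod_j(1-b_j)\le1/4$.

Now $a\ge cb$ with $c=(1-\eta_d)^2\to1$. If $\sum b_j\le2$, then $\prod(1-a_j)\le1/4+2(1-c)$. Otherwise $\prod(1-a_j)\le e^{-2c}$, which is eventually below $1/4$. ∎

### 3.3 An exact bound on the total

The spectrum of $J(s)$ is symmetric about zero, so $\Lambda(a)^2\le\sum a_j$. Theorem 3.1 thus gives $\mathbb E\mathcal I_t^2\le d-1+o(1)$. In large dimension the error term vanishes altogether.

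**Theorem 3.2 (Exactly one dimension is lost).** For every $d\ge10^6$,
$$
\sup_{\mathcal L_d}\mathbb E\mathcal I_t^2=d-1.
$$
For $d\le3$, the supremum is strictly larger than $d-1$.

Examples 2.1 and 2.2 give the lower bounds, since $2d/e>d-1$ for $d\le3$. Appendix C proves the upper bound. It shows that, if $\sum a_j<1$, then $K(z)/z$ has an eigenvalue very close to one on two circles. The remaining eigenvalues cost more than the distance of this one from $1$ can save.

### 3.4 Longer horizons

For $h\ge1$, the revision of the forecast of $X_{t+h}$ at time $t$ is $\Psi_h\varepsilon_t$. Let $\rho_1^{(h)}$ be the smallest eigenvalue of its covariance.

**Proposition 3.1 (Every horizon).** With $c_h=h^h/(h+1)^{h+1}$,
$$
\sup_{d\ge1}\ \sup_{\mathcal L_d}\rho_1^{(h)}=1-c_h.
$$

*Proof.* Suppose $\rho_1^{(h)}>1-c_h$, and apply the proof of Lemma 3.1 to $K(z)=z^hI-\Psi_h^\top\Psi(z)$. On the circle $|z|^2=h/(h+1)$ we get $\|K(z)\|<|z|^h$. Hence $\det\{z^hI-sK(z)\}$ has winding number $dh$ there for every $s\in[0,1]$. At $s=1$ this contradicts the absence of zeros.

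For sharpness, use Lemma A.1 with $q_j=\max(1-j/d,0)$. Each resulting deficit is at most
$$
\max_{0\le q\le1}q(1+h/d-q)^h\le(1+h/d)^{h+1}c_h,
$$
and the right side tends to $c_h$. ∎

The matrix constant thus increases to one with the horizon, whereas the scalar constant proposed in [3] is $2/e$ at every horizon.

### 3.5 How a latent state escapes

**Proposition 3.2 (No limit for hidden Markov models).** Every $a\in[0,1]^d$ is a limit of deficit vectors of standardized stationary finite-state hidden Markov models with Gaussian emissions.

*Proof.* Independent coordinates reduce the claim to $d=1$. Take $\rho\in(0,1)\setminus\{1/2\}$, independent fair signs $\zeta_t$, and independent standard Gaussian variables $\xi_t$. Put
$$
X_t=\frac{\sqrt\rho\,\zeta_{t-1}+\sqrt{1-\rho}\,\zeta_t+\sigma\xi_t}{\sqrt{1+\sigma^2}}.
$$
The hidden state is $(\zeta_{t-1},\zeta_t)$, and $D_t=\sqrt{\rho/(1+\sigma^2)}\;\mathbb E[\zeta_t\mid\mathcal F_t]$. The four emission means are distinct, so $\mathbb E[\zeta_t\mid\mathcal F_t]\to\zeta_t$ in $L^2$ as $\sigma\to0$. The share tends to $\rho$, and such $\rho$ are dense in $[0,1]$. ∎

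## 4 Discussion

Foo and Chang separate volatility-driven from state-driven revisions by which estimators can track them. Our results show that the two mechanisms also differ in their attainable size. A stationary fitted model with linear forecasts satisfies the bounds above, whatever volatility model is attached to it. A state-driven series can violate them by a fixed margin, however long the sample.

**What remains open.** The proof of Theorem 3.1 uses compactness and gives no rate for $\eta_d$. The threshold $10^6$ has not been optimized, and the true threshold lies between $4$ and $10^6$. All bounds concern averages over histories, so an individual value of $\mathcal I_t$ may be much larger. Finally, our nearly extremal processes have nearly singular innovation covariances. We have not determined the limits under a lower bound on those covariances.

## 5 Conclusion

Under linear forecasts, part of a series must be spent on making its shocks observable. In high dimension, the inequality $\Lambda(a)\ge1$ describes, up to a vanishing error, every way to distribute that cost. Concentrating it loses exactly one dimension. Spreading it evenly loses a quarter of the variance in every direction.

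## Appendix A. Proof of Attainability

**Lemma A.1.** Let $d\ge2$ and $h\ge1$. Suppose $q_0=1$, $0<q_j<1$ for $0<j<d$, and $q_j=0$ for $j\ge d$. Put
$$
b_j=q_{j-1}\prod_{i=0}^{h-1}(1-q_{j+i})\qquad(1\le j\le d).
$$
If $b_j\le a_j\le1$ for all $j$, there are Gaussian finite moving averages in $\mathcal L_d$ with $\Psi_h\Psi_h^\top\to I-\operatorname{diag}(a)$.

*Proof.* Note that $0<b_j<1$. Let $S_j=\prod_{i\ge j}(1-q_i)$, so that $S_0=0$ and $S_j=1$ for $j\ge d$. Define $v_j>0$ by
$$
v_j^2=S_j-S_{j-1}=b_jS_{j+h}.
$$
Let $A$ be the $d\times d$ matrix with $A_{ji}=\delta_{ji}-v_jv_i/S_{j+h}$ for $i\le j+h$, and $A_{ji}=0$ otherwise. Since $\sum_{i\le\min(j+h,d)}v_i^2=S_{j+h}$,
$$
Av=0,\qquad A_{jj}=\sum_iA_{ji}^2=1-b_j.
$$
Choose $\theta_j$ with $(1-b_j)\cos^2\theta_j=1-a_j$, and define the polynomial matrix
$$
\Phi_{ji}(z)=\frac{\cos\theta_j+z^{d+h}\sin\theta_j}{\sqrt{1-b_j}}\;A_{ji}\,z^{h+j-i}.
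$$
Within a column, different rows use different powers of $z$. The Taylor coefficients $\Phi_k$ therefore satisfy
$$
\sum_k\Phi_k\Phi_k^\top=I,\qquad \Phi_h\Phi_h^\top=I-\operatorname{diag}(a).
$$
Also $\det\Phi\equiv0$, because for $z\ne0$ the matrix $\Phi(z)$ is obtained from $A$ by scaling rows and columns.

Write the Smith form over $\mathbb R[z]$ as $\Phi=U\operatorname{diag}(f_1,\dots,f_{d-1},0)V$, where $U$ and $V$ have nonzero constant determinants. Let $Z$ be the permutation matrix of a $d$-cycle. Then $\Phi^\delta=\Phi+\delta UZV$ has determinant $\pm\delta^d\det U\det V$. For $\delta>0$ it has a polynomial inverse.

The Gaussian moving average with transfer function $\Phi^\delta$ therefore generates the same filtration as its driving noise. Its covariance $\Gamma_\delta$ tends to $I$ as $\delta\to0$. Multiplying it by $\Gamma_\delta^{-1/2}$ gives the required processes. ∎

To prove the first inclusion of Theorem 3.1, let $\Lambda(a)\ge1$. If $d=1$, white noise suffices. If $d\ge2$, we may assume all $a_j>0$, since $\mathcal S_d$ is closed and $\Lambda$ is monotone. Apply (P4) to $b=a/\Lambda(a)^2$, and then Lemma A.1 with $h=1$. ∎

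## Appendix B. Proof of the Path-Norm Limit

Suppose the second inclusion of Theorem 3.1 fails. Then there are $c<1$ and processes with $d\to\infty$ whose decreasing deficit vectors satisfy $\Lambda(a^{(d)})\le c$. In particular $a_1^{(d)}<1$, so Lemma 3.1 applies. Fix $m$ so large that
$$
\alpha:=\frac{c^2}{4\cos^2\{\pi/(m+2)\}}<\frac14.
$$
By (P1) and (P3), $a_m^{(d)}\le\alpha$. Pass to a subsequence along which $a_j^{(d)}\to\bar a_j$ for every $j$. Then
$$
\bar a_m\le\alpha,\qquad\Lambda(\bar a_1,\dots,\bar a_n)\le c\quad\text{for every }n.
\tag{3}
$$
Put $r=2^{-1/2}$ and $F(z)=zI-K(z)$.

**Step 1: the least singular value of $F(z)$ tends to zero on $|z|=r$.**

A singular value decomposition gives $\mathcal K=\mathcal K'+\mathcal K''$ with $\operatorname{rank}\mathcal K'\le m$, $\|\mathcal K'\|\le1$ and $\|\mathcal K''\|\le\sqrt\alpha$. Let $K'$ and $K''$ be the corresponding matrix functions. Since $\alpha<1/4$, there are $\gamma>0$ and $r_-<r<r_+<1$, independent of $d$, such that
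$$
\|K''(z)\|\le|z|-\gamma\qquad(r_-\le|z|\le r_+).
$$
On this annulus, $G=zI-K''$ satisfies $\|G^{-1}\|\le1/\gamma$ and $\|G\|\le2$. The homotopy $zI-sK''$, $0\le s\le1$, shows that $\det G$ has winding number $d$.

By (1), the function
$$
f=\det(FG^{-1})=\det(I-K'G^{-1})
$$
is zero-free on the annulus and has winding number $-d$. At most $m$ eigenvalues of $FG^{-1}$ differ from one, so $|f|\le c_1$ with $c_1$ independent of $d$.

The harmonic function $\log(c_1/|f|)$ is nonnegative, and its circular mean has slope $d$ in $\log|z|$. Its mean on $|z|=r$ is therefore at least $d\log(r/r_-)$. By Harnack's inequality, $f\to0$ uniformly on that circle.

For large $d$, the matrix $FG^{-1}$ then has an eigenvalue $\lambda$ with $|\lambda|\le|f|^{1/m}$. So $Fv=\lambda Gv$ for some unit vector $v$, and $\|Fv\|\le2|f|^{1/m}\to0$.

**Step 2: a limiting contraction.**

Choose distinct points $z_i\ne r$ with $|z_i|=r$ and $z_i\to r$. For each $i$, choose unit vectors $v_i^{(d)}$ with $\|F(z_i)v_i^{(d)}\|\to0$. Along a further subsequence, all their inner products converge. Let $v_i$ be unit vectors in a Hilbert space $\mathcal H$ with the limiting inner products.

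In $\ell^2(\mathcal H)$, put $y_i=(v_i,z_iv_i,z_i^2v_i,\dots)$, and let $Y$ be the closed span of the $y_i$. Let $B$ be the backward shift restricted to $Y$, and put $Q=I-B^*B$. Then $By_i=z_iy_i$, and $\|Q^{1/2}y\|$ is the norm of the first entry of $y$. We claim that
$$
s_j\big(Q^{1/2}B|_M\big)\le\sqrt{\bar a_j}
\quad\text{for every finite-dimensional }M\subset Y.
\tag{4}
$$

Define $y_i^{(d)}$ from $v_i^{(d)}$ in the same way, and fix $n$. The Gram matrix of $(y_i^{(d)})_{i\le n}$ converges to that of $(y_i)_{i\le n}$. The limit is nonsingular, since the $y_i$ are eigenvectors with distinct eigenvalues. Also
$$
\mathcal Ky_i^{(d)}=z_iv_i^{(d)}+o(1),
$$
so the Gram matrix of these images converges to that of $(Q^{1/2}By_i)_{i\le n}$. Lemma 3.1 now gives (4) for $M=\operatorname{span}(y_1,\dots,y_n)$. Restriction and approximation give it for every $M$.

Replace $Y$ by $Y\oplus\ell^2$ and $B$ by $B\oplus0$. This preserves (4) and makes the eigenspace $\{Qy=y\}$ infinite-dimensional.

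**Step 3: a positive Fredholm index.**

Put $C=\sqrt2B$ and $[y]=\langle(2Q-I)y,y\rangle$. Since $[y]=\|y\|^2-2\|By\|^2$,
$$
[y]-[Cy]=\|y\|^2-4\|Q^{1/2}By\|^2.
$$
By (3) and (4), the spectral projection of $B^*QB$ for $(\alpha,\infty)$ has rank less than $m$. Every weakly null sequence of unit vectors $u_n$ therefore satisfies
$$
\liminf\big([u_n]-[Cu_n]\big)\ge1-4\alpha>0.
\tag{5}
$$

Let $\Pi$ be the spectral projection of $Q$ for $(1/2,1]$, and let $\Pi^\perp=I-\Pi$. The form $[\cdot]$ splits over their ranges. It is nonnegative on the first and nonpositive on the second. For $0\le s\le1$, set
$$
T_s=(s\Pi+\Pi^\perp)C-(\Pi+s\Pi^\perp).
$$
Each $T_s$ has closed range and finite-dimensional kernel. Otherwise there would be weakly null unit vectors with $T_su_n\to0$, that is,
$$
\Pi u_n=s\Pi Cu_n+o(1),\qquad \Pi^\perp Cu_n=s\Pi^\perp u_n+o(1).
$$
These relations give
$$
[u_n]-[Cu_n]=(1-s^2)\big([\Pi^\perp u_n]-[\Pi Cu_n]\big)+o(1)\le o(1),
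$$
contradicting (5). The index is locally constant on semi-Fredholm operators [13, Ch. IV, §5], so all the $T_s$ have the same index.

The closed range of $T_1=C-I$ contains every $y_i$ and the added copy of $\ell^2$, so $T_1$ is onto. It is not invertible, because its eigenvalues $\sqrt2z_i-1$ tend to zero. Its index is therefore at least one.

Finally, $T_0=\Pi^\perp C-\Pi$ is block triangular with diagonal blocks $-I$ and $\Pi^\perp C\Pi^\perp$. Hence
$$
\Pi^\perp B\Pi^\perp\text{ is Fredholm on }\operatorname{ran}\Pi^\perp,\text{ with index at least }1.
\tag{6}
$$
In particular, $\operatorname{ran}\Pi^\perp$ is infinite-dimensional. So is $\operatorname{ran}\Pi$, by Step 2.

**Step 4: extracting a chain sequence.**

Fix an integer $L\ge1$ and an even integer $N\ge2$. The operator $\tilde Q=\lceil NQ\rceil/N$ has finite spectrum and satisfies $Q\preceq\tilde Q\preceq Q+I/N$. Its spectral projection for $(1/2,1]$ is still $\Pi$.

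Counting multiplicity, let $q_0\le q_{-1}\le\dots\le q_{-L}$ be its $L+1$ smallest eigenvalues on $\operatorname{ran}\Pi$. Let $q_1\ge\dots\ge q_{L+1}$ be its $L+1$ largest eigenvalues on $\operatorname{ran}\Pi^\perp$. Thus $q_j>1/2$ for $j\le0$, and $q_j\le1/2$ for $j\ge1$. Choose corresponding orthonormal eigenvectors $e_j$, and set
$$
Y^-=\operatorname{ran}\Pi^\perp\oplus\operatorname{span}(e_{-L+1},\dots,e_0),
\qquad
Y^+=\operatorname{ran}\Pi\oplus\operatorname{span}(e_1,\dots,e_L).
$$

Consider the compression of $B$ from $Y^-$ to $(Y^+)^\perp$. Compared with (6), its domain has gained $L$ dimensions and its codomain has lost $L$. Its index is thus at least $n:=2L+1$, and so is the dimension of its kernel. We can therefore choose $n$-dimensional subspaces $M\subset Y^-$ and $M'\subset Y^+$ with $BM\subset M'$.

The $n$ largest eigenvalues of $\tilde Q$ on $Y^-$ are $q_{-L+1},\dots,q_{L+1}$. Its $n$ smallest on $Y^+$ are $q_L,\dots,q_{-L}$. For $1\le k\le n$, the min–max principle gives:

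- the $k$th smallest singular value of $B:M\to M'$ is at least $\sqrt{1-q_{-L+k}}$;
- the $k$th largest singular value of $Q^{1/2}|_{M'}$ is at least $\sqrt{q_{-L+k-1}}-N^{-1/2}$.

For square matrices $U,V$, the vector $\big(s_k(U)\,s_{n+1-k}(V)\big)_k$ is weakly majorized by $\big(s_k(UV)\big)_k$. This is a consequence of the Gelfand–Naimark–Lidskii theorem [12, §III.4]. Put
$$
b_j=q_{j-1}(1-q_j)\qquad(-L+1\le j\le L+1).
$$
Applying that majorization to $Q^{1/2}B|_M$, and using (P1), (P2), (3) and (4), we obtain
$$
\Lambda(b)\le c+2N^{-1/2}.
\tag{7}
$$

**Step 5: the chain sequence has large path norm.**

Set $w_1=1$ and solve outwards the relations
$$
(1-q_j)w_{j+1}=q_jw_j\qquad(-L\le j\le L+1).
$$
The $w_j$ are nonnegative and do not increase as $j$ moves away from $1$. For $-L\le j\le L+1$, let $x_j=(w_j+w_{j+1})^{1/2}$. Then $q_jx_j^2=w_{j+1}$ and $(1-q_j)x_j^2=w_j$, so $\sqrt{b_j}\,x_{j-1}x_j=w_j$.

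With $W=\sum_{j=-L+1}^{L+1}w_j$, it follows that
$$
\langle J(\sqrt b)x,x\rangle=2W,
\qquad
\|x\|^2=2W+w_{-L}+w_{L+2}\le2W\Big(1+\frac1{L+1}\Big).
$$
Hence $\Lambda(b)\ge(L+1)/(L+2)$. For large $L$ and $N$ this contradicts (7), which completes the proof of Theorem 3.1. ∎

## Appendix C. Proof of the Exact Bound

Let $d\ge10^6$, and suppose for a contradiction that $\sum a_j<1$. Take $K$ from Lemma 3.1. By (2), $\|K(z)\|_{\rm HS}^2\le(1-|z|^2)^{-1}$, and every circular mean of $\|K\|_{\rm HS}^2$ is at most one.

Let $\lambda_j(z)$ be the eigenvalues of $K(z)$, and put $\mu_j=\lambda_j/z$. Define
$$
g=\det(zI-K),\qquad
\phi=\sum_j|\mu_j|^2,\qquad
\psi=\sum_{i<j}|\lambda_i\lambda_j|^2,\qquad
\chi=\sqrt{1+2\psi}-1.
$$
Write $\bar\phi(r)$ and $\bar\chi(r)$ for circular means. Schur's inequality $\sum|\lambda_j|^2\le\|K\|_{\rm HS}^2$ gives
$$
\phi(z)\le\frac1{|z|^2(1-|z|^2)},\qquad
\psi(z)\le\frac1{2(1-|z|^2)^2},\qquad
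\bar\phi(r)\le r^{-2}.
\tag{8}
$$
Since $g(0)\ne0$, we have $0<\psi_0:=\psi(0)\le1/2$.

**Step 1: subharmonicity.**

Off a discrete set, the eigenvalues can locally be chosen holomorphic. There $\phi$ is the squared norm of a holomorphic vector function, and $1+\chi$ is the norm of one. Isolated points are removable by continuity. So $\phi$ is subharmonic in the punctured disc and $\chi$ in the disc.

It follows that $\bar\phi$ is convex in $\log r$, and that $\bar\chi$ is nondecreasing with $\bar\chi\ge\chi(0)$. Put $r_1=2^{-1/2}$ and $r_2=2^{-1/20}$. Convexity and $\limsup_{r\uparrow1}\bar\phi(r)\le1$ give
$$
\bar\phi(r_2)-1\le\tfrac1{10}\{\bar\phi(r_1)-1\}.
\tag{9}
$$

**Step 2: one eigenvalue is close to one.**

For $|z|\le0.99$, we have $\|K(z)\|_{\rm HS}<10$. Hence
$$
|g(z)|^{1/d}\le\frac1d\sum_j|z-\lambda_j|\le0.99+\frac{10}{\sqrt d}\le1.
$$
Thus $-\log|g|$ is nonnegative and harmonic on this disc. The arithmetic–geometric mean inequality over pairs gives $|g(0)|^{4/d}\le2\psi_0/\{d(d-1)\}$. Writing $\ell=-\log(2\psi_0)\ge0$, we obtain
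$$
-\log|g(0)|\ge d\,(6.9+\ell/4).
$$

The Harnack factor $(0.99-r)/(0.99+r)$ exceeds $0.16$ at $r_1$ and $0.012$ at $r_2$. Also $\log(1/r_1)<0.347$ and $\log(1/r_2)<0.0347$. On both circles, therefore,
$$
\sum_j\log|1-\mu_j|=\log|g(z)|+d\log(1/|z|)\le-d\,(0.048+0.003\,\ell).
$$

By (8), $\phi\le17$ on both circles. The terms with $|\mu_j|\le1/2$ contribute at least
$$
-2\sum_j|\mu_j|\ge-2\sqrt{17d}\ge-0.009\,d.
$$
There are at most $68$ other terms. So at each point of the two circles some eigenvalue, which we label $\mu_1$, satisfies
$$
\log|1-\mu_1|\le-\frac d{68}(0.039+0.003\,\ell)\le-500-\ell.
$$
In particular,
$$
\big||\mu_1|^2-1\big|\le\delta:=\psi_0/100.
\tag{10}
$$

**Step 3: comparing the two circles.**

On $|z|=r_2$, (10) gives
$$
\phi^2=\sum_j|\mu_j|^4+2\psi/r_2^4\ge(1-\delta)^2+2\psi.
$$
Thus $\phi-1\ge\chi-\delta$ on that circle.

For $|z|\le r_1$, (8) gives $\psi\le2$, and so
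$$
\psi=\tfrac12\big(\sqrt{1+2\psi}+1\big)\chi\le1.62\,\chi.
$$
On $|z|=r_1$ we also have $|\mu_1|^2\sum_{j\ge2}|\mu_j|^2\le4\psi$. Since $\delta\le0.005$, it follows that $\phi-1\le\delta+7\chi$ on that circle.

Insert both estimates into (9), and use $\bar\chi(r_1)\le\bar\chi(r_2)$. The result is
$$
0.3\,\bar\chi(r_2)\le1.1\,\delta=0.011\,\psi_0.
$$
But $\bar\chi(r_2)\ge\chi(0)\ge\psi_0/1.62>0$, a contradiction. Therefore $\sum a_j\ge1$, which is the bound $\mathbb E\mathcal I_t^2\le d-1$. ∎
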